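\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{times}
\usepackage{latexsym}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\begin{document}
\begin{center}
\textbf{{\Large Nearly tight bounds for long single-error-correcting codes \\[1mm] for every non-symmetric channel}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
In \cite{BGR}, codes were constructed for ternary memory cells whose two outer levels are never confused. Tolhuizen \cite{Tol} bounded the size of such codes and identified the main obstacle: the size of a ball depends on its center. For the Gilbert-Varshamov bound, the remedy is to use the average ball \cite{GV}. The corresponding guess for the sphere-packing bound, the size of the space divided by the size of the average ball, was studied in \cite{FVY}. For a fixed number of errors, this value is asymptotically attained on every channel if the sender has feedback \cite{DS}. Without feedback, the usual checksum constructions can miss it by a factor proportional to the alphabet size $q$, even for one error.

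We show that for one error and long codes, it is attained without feedback on every channel, up to a factor $O(\log^3 q)$. Some notation is needed to make this precise.

Let $Q=\{0,1,\ldots,q-1\}$ with $q\geq 3$. A {\em channel} is a non-empty set $E$ of ordered pairs of distinct symbols, where $(u,v)\in E$ means that $u$ can be received as $v$. We write $m=|E|$. The ball $B({\bf x})$ consists of ${\bf x}\in Q^n$ and all words obtained from ${\bf x}$ by one such error. The average size of a ball is
\[ \bar V = 1+\frac{mn}{q}. \]
A code corrects one error if the balls around its words are disjoint, and $M_E(n)$ denotes the largest size of such a code in $Q^n$. The {\em graph of the channel} is the undirected graph $G$ on $Q$ that joins $u$ and $v$ whenever $(u,v)\in E$. Its {\em degeneracy} is the least $D$ such that, in some ordering of $Q$, every symbol has at most $D$ earlier neighbors. So $1\leq D<q$, and $D=1$ for trees. All constants, including those in $O(\cdot)$, are absolute, and $\log$ has base two.

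\begin{theo}\label{th:main}
There is a constant $c>0$ such that for every $q\geq 3$, every channel $E$ on $q$ symbols, and every $n\geq q^{26D}$, we have
\[ \frac{c}{\log^3 q}\cdot\frac{q^n}{\bar V}\;\leq\; M_E(n)\;\leq\; 2\cdot\frac{q^n}{\bar V}. \]
\end{theo}

Hence the least redundancy of a long code is $\log\bar V+O(\log\log q)$ bits. To this precision, only the number of possible errors matters. No symmetry or algebraic structure is required of $E$.

The construction has two further consequences. For $q$-ary constant-composition codes with Hamming distance three, it attains the Johnson-type upper bound up to a factor $O(\log^3q)$, provided that some symbol occurs at least $q^2\log q$ times (Theorem~\ref{th:ccc}). For the $q$-ary version of the channel from \cite{BGR}, it gives the least redundancy as $\log(n+q)+O(\log\log q)$ for all $n$ and all $q\geq3$ (Corollary~\ref{cor:star}). Our constants are poor, so the results are of interest for large alphabets, such as bytes of ternary cells. We obtain no improvement for $q=3$ itself.

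\section{Sphere-packing bound}
The upper bound is a routine consequence of the fact that most balls have nearly the average size.
\begin{prop}\label{prop:upper}
If $\epsilon=q^2\sqrt{\ln(nq)/n}$ is less than one, then
\[ M_E(n)\leq\left(\frac{1}{1-\epsilon}+\frac{1}{nq}\right)\frac{q^n}{\bar V}. \]
\end{prop}
{\bf Proof.}
For a random word ${\bf x}$, the number $|B({\bf x})|-1$ is a sum of $n$ independent variables with values in $[0,q]$. As $\bar V\geq n/q$, Hoeffding's inequality shows that the fraction of words with $|B({\bf x})|\leq(1-\epsilon)\bar V$ is at most $\exp(-2\epsilon^2n/q^4)=(nq)^{-2}$. A code contains at most $q^n/((1-\epsilon)\bar V)$ other words. It remains to note that $\bar V\leq nq$. $\;\;\;\Box$
\\ \\
If $n\geq q^{26}$, then $\epsilon^2\leq 2q^4/\sqrt n\leq 2q^{-9}$, and the upper bound of Theorem~\ref{th:main} follows.

\section{Checksums that detect an interchange}
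Suppose the receiver knows that some $u$ has been changed into $v$. Only the positions where the received word has a $v$ are then suspect, and there are typically about $n/q$ of them. Any two candidates for the transmitted word differ by an interchange of a $u$ and a $v$. The usual way to tell them apart is a checksum with $n$ values. In this section we manage with $O((n/q)\log^3q)$ values for large $n$, simultaneously for all $u$ and $v$.

For ${\bf x}\in Q^n$ and $v\in Q$, let $X_v=\{i\mid x_i=v\}$. Let ${\rm inv}({\bf x})$ be the number of pairs $i<j$ with $x_i>x_j$. Our starting point is the familiar fact that a transposition changes the sign of a permutation.
\begin{prop}\label{prop:sign}
Let ${\bf x}'$ be obtained from ${\bf x}$ by interchanging $x_i=u$ and $x_j=v$, where $u\neq v$. If no element of $X_u\cup X_v$ lies strictly between $i$ and $j$, then ${\rm inv}({\bf x})+{\rm inv}({\bf x}')$ is odd.
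\end{prop}
{\bf Proof.}
The pair $\{i,j\}$ is an inversion in exactly one of the two words. A position between $i$ and $j$ forms, in the two words together, exactly two inversions with $i$ and $j$. All other pairs contribute the same total to both words. $\;\;\;\Box$
\\ \\
So it suffices to detect the interchanges that jump over a $u$ or a $v$. We call two sets {\em $\{i,j\}$-neighbors} if they have equal size and their symmetric difference is $\{i,j\}$, with $i\neq j$. We use the following theorem of Tenengolts \cite{Ten}: the words of length $k$ over $L$ symbols can be partitioned into at most $Lk$ codes, none of which contains two different subsequences of one word of length $k+1$.
\begin{prop}\label{prop:gap}
Let $L,s\geq2$. There is a mapping $\phi$ from the subsets of $\{0,1,\ldots,2^L-1\}$ to ${\mathbb Z}_{Ls}$ with the following property. If $Y$ and $Y'$ are $\{i,j\}$-neighbors of size at most $s$ and $\phi(Y)=\phi(Y')$, then no element of $Y$ lies strictly between $i$ and $j$.
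\end{prop}
{\bf Proof.}
For $a\neq b$, let $\delta(a,b)\in\{0,\ldots,L-1\}$ be the most significant binary place in which $a$ and $b$ differ. As in the Erd\H{o}s-Hajnal stepping-up lemma \cite{GRS}, for $a<b<c$ we have
\begin{equation}\label{eq:delta}
\delta(a,b)\neq\delta(b,c)\quad\mbox{and}\quad\delta(a,c)=\max\{\delta(a,b),\delta(b,c)\}.
\end{equation}
For $Y=\{y_0<y_1<\cdots<y_k\}$, put $\delta(Y)=(\delta(y_0,y_1),\ldots,\delta(y_{k-1},y_k))$. This word has one entry for each gap of $Y$. If $2\leq|Y|\leq s$, let $\phi(Y)$ be the number of the Tenengolts code that contains $\delta(Y)$. Otherwise, let $\phi(Y)=0$.

The assertion is trivial if $|Y|=1$, so assume that $|Y|\geq2$ and put $T=Y\cup Y'$. By (\ref{eq:delta}), removing a point from $T$ deletes one entry from $\delta(T)$, namely the smallest entry that belongs to a gap ending in that point. So $\delta(Y)$ and $\delta(Y')$ are subsequences of $\delta(T)$. They lie in the same code, and hence are equal. Adjacent entries of $\delta(T)$ differ, so deleting different entries gives different words. Removing $i$ and removing $j$ therefore delete the entry of the same gap, whose two ends must be $i$ and $j$. $\;\;\;\Box$
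\\ \\
The $r$-sets with a given value of $\phi$, where $r\leq s$, form a hypergraph with no three edges on $r+1$ points. Dense hypergraphs of this kind were constructed in \cite{Sid,YZ,PYZ}. What matters here is the additional conclusion about the order of the points.

We next pass to long words. Let $[n]=\{0,\ldots,n-1\}$, and let $\mu_p$ be the distribution of a random subset that contains each point independently with probability $p$. A family of sets is {\em increasing} if it is closed under taking supersets.
\begin{prop}\label{prop:long}
Let $G$ be a graph on $Q$ with chromatic number $\chi$, let $n\geq1$, and let $1/q\leq p\leq1$. There exist an increasing family ${\cal B}$ of subsets of $[n]$ with $\mu_p({\cal B})\leq1/(4qn)$, a set $A$ with
\[ |A|\geq\chi\quad\mbox{and}\quad|A|^2=O\left((pn+\chi^2\log q)\log^3q\right), \]
and mappings $H^v$ $(v\in Q)$ from the subsets of $[n]$ to $A$, with the following property. Let $uv$ be an edge of $G$, and let $X,X'$ and $Y,Y'$ be two pairs of $\{i,j\}$-neighbors, all four sets lying outside ${\cal B}$. If $H^u(X)=H^u(X')$ and $H^v(Y)=H^v(Y')$, then no element of $X\cup Y$ lies strictly between $i$ and $j$.
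\end{prop}
The proof is given in Appendix~A. The idea is to cut $[n]$ into blocks of length about $p^{-1}\log q$, indexed by the points of an affine plane, and to give adjacent symbols different parallel classes of lines. The checksum $H^v$ tests whether the blocks of $i$ and $j$ are on one line of the class of $v$. This takes only the square root of the number of blocks. If the tests for $u$ and $v$ both succeed, then $i$ and $j$ are in the same block, and Proposition~\ref{prop:gap} can be used. The work lies in handling the overfull blocks, which a typical long word does contain.

We call a word ${\bf x}$ {\em good} if none of the sets $X_v$ belongs to ${\cal B}$.
\begin{theo}\label{th:swap}
Let $G$, $\chi$, $n$, $p$ and ${\cal B}$ be as in Proposition~\ref{prop:long}. There is a mapping $\Psi$ on $Q^n$ with $O((pn+\chi^2\log q)\log^3q)$ values such that $\Psi({\bf x})\neq\Psi({\bf x}')$ whenever ${\bf x}$ and ${\bf x}'$ are good and differ by an interchange of two entries that are adjacent in $G$.
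\end{theo}
{\bf Proof.}
Identify $A$ with a subset of a field $K$ with $|K|<2|A|$. As $|K|\geq\chi$, there is a proper coloring $\kappa:Q\rightarrow K$ of $G$. We define
\[ \Psi({\bf x})=\Bigl(\sum_{v\in Q}H^v(X_v),\;\sum_{v\in Q}\kappa(v)H^v(X_v),\;{\rm inv}({\bf x})\bmod2\Bigr)\in K\times K\times{\mathbb Z}_2 . \]
Let ${\bf x}'$ arise by interchanging $x_i=u$ and $x_j=v$, and suppose that $\Psi({\bf x})=\Psi({\bf x}')$. Only the sets $X_u$ and $X_v$ are affected. If $H^u(X_u)$ changes by $\alpha$ and $H^v(X_v)$ by $\beta$, then $\alpha+\beta=0$ and $\kappa(u)\alpha+\kappa(v)\beta=0$. As $\kappa(u)\neq\kappa(v)$, we get $\alpha=\beta=0$. By Proposition~\ref{prop:long}, no element of $X_u\cup X_v$ lies strictly between $i$ and $j$. By Proposition~\ref{prop:sign}, the last components of $\Psi({\bf x})$ and $\Psi({\bf x}')$ then differ, a contradiction. $\;\;\;\Box$

\section{Bounds for constant-composition codes}
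Let ${\bf w}=(w_0,\ldots,w_{q-1})$ have sum $n$, and let $S({\bf w})$ be the set of words in which each symbol $v$ occurs $w_v$ times. We denote by $A_q(n,3,{\bf w})$ the largest size of a subset of $S({\bf w})$ with minimum Hamming distance at least three.
\begin{theo}\label{th:ccc}
There is a constant $c>0$ such that for all $q\geq3$ and all ${\bf w}$ with $w=\max_v w_v<n$, we have
\[ \frac{c\,|S({\bf w})|}{(w+q^2\log q)\log^3q}\;\leq\;A_q(n,3,{\bf w})\;\leq\;\frac{|S({\bf w})|}{w+1}. \]
\end{theo}
{\bf Proof.}
The upper bound is the standard Johnson-type argument. Take $u\neq v$ with $w_u=w$ and $w_v\geq1$. Changing one $v$ into $u$ turns each codeword into $w_v$ words, and no word arises from two codewords. The new composition has $|S({\bf w})|\,w_v/(w+1)$ words.

For the lower bound, apply Theorem~\ref{th:swap} to the complete graph, with $p=w/n$. Let $\beta_r$ be the fraction of the $r$-subsets of $[n]$ that belong to ${\cal B}$. The most likely size under $\mu_p$ is $w$, so $\beta_w\leq(n+1)\mu_p({\cal B})\leq1/(2q)$. As ${\cal B}$ is increasing, $\beta_{w_v}\leq\beta_w$ for every $v$. So at least half of the words of $S({\bf w})$ are good. Two different words of $S({\bf w})$ at Hamming distance less than three differ by an interchange. The good words on which $\Psi$ takes its most frequent value therefore form the required code. $\;\;\;\Box$

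\section{Construction for an arbitrary channel}
To use Theorem~\ref{th:swap}, the receiver must learn which of the $m$ errors has occurred. A single checksum that reveals this may need far more than $m$ values. The unused values can be spent on locating the error, by means of the cyclotomic method of Wilson \cite{Wil}. The version that we need is proved in Appendix~B.
\begin{prop}\label{prop:label}
There exist a positive integer $k\leq q^{13D}$, an abelian group $R$ with $|R|\leq6mk$, and mappings $f_1,\ldots,f_k:Q\rightarrow R$ such that the $mk$ elements
\[ f_r(v)-f_r(u),\qquad 1\leq r\leq k,\quad(u,v)\in E, \]
are distinct and non-zero.
\end{prop}
{\bf Proof of the lower bound in Theorem~\ref{th:main}.}
Split the positions into $k$ segments $I_1,\ldots,I_k$ of length $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. As $n\geq q^{26D}$, each segment has length at least $q^{13D}\geq\max\{k,q^4\}$. Apply Theorem~\ref{th:swap} to each segment, with $p=1/q$ and with $G$ the graph of the channel. We obtain mappings $\Psi_1,\ldots,\Psi_k$, whose values we regard as elements of ${\mathbb Z}_J$, where
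\[ J=O\left(\frac{n}{kq}\log^3q\right). \]
A given segment of a random word fails to be good with probability at most $q/(4qk)$. So for at least three quarters of all words, every segment is good. For ${\bf x}\in Q^n$, we define
\[ \sigma({\bf x})=\sum_{r=1}^k\sum_{i\in I_r}f_r(x_i)\in R\quad\mbox{and}\quad\tau({\bf x})=\sum_{r=1}^k\Psi_r({\bf x}|_{I_r})\in{\mathbb Z}_J . \]
Among the words with only good segments, let $C$ be a largest set on which $\sigma$ and $\tau$ are constant. Then $|C|\geq\frac34q^n/(|R|J)$, and
\[ |R|J=O\left(\frac{mn}{q}\log^3q\right)=O(\bar V\log^3q). \]

Suppose that ${\bf y}\in B({\bf x})\cap B({\bf x}')$ for different ${\bf x},{\bf x}'\in C$. The difference $\sigma({\bf y})-\sigma({\bf x})$ is zero if ${\bf y}={\bf x}$, and it equals $f_r(v)-f_r(u)$ if the error $(u,v)$ occurred in $I_r$. The same holds for ${\bf x}'$. By Proposition~\ref{prop:label}, ${\bf y}$ arises from both words by the same error $(u,v)$ in the same segment $I_r$, necessarily in different positions. So ${\bf x}$ and ${\bf x}'$ differ by an interchange of a $u$ and a $v$ inside $I_r$. Theorem~\ref{th:swap} now gives $\tau({\bf x})\neq\tau({\bf x}')$, a contradiction. $\;\;\;\Box$

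\section{Bounds for two extensions of the ternary channel}
In the channel from \cite{BGR,Tol}, every error leads from or to the symbol $0$. We first keep this rule and enlarge the alphabet. No restriction on the length is needed.
\begin{cor}\label{cor:star}
Let $E=\{(0,v),(v,0)\mid1\leq v<q\}$. There is a constant $c>0$ such that for all $n\geq1$ and $q\geq3$, we have
\[ \frac{c\,q^n}{(n+q\log q)\log^3q}\;\leq\;M_E(n)\;\leq\;\frac{q^n}{\max\{n+1,q\}}. \]
\end{cor}
{\bf Proof.}
Every ball has at least $n+1$ words, and the balls around two words that differ in only one position meet. This gives the upper bound. For the lower bound, repeat the construction of Section~5 with $k=1$, $R={\mathbb Z}_{2q-1}$ and $f_1(v)=v$. At least three quarters of all words are good. As $\chi=2$, we can take $J=O((n/q+\log q)\log^3q)$. $\;\;\;\Box$
\\ \\
If a symbol has dropped to $0$, the receiver must find both its position and its value. By Corollary~\ref{cor:star}, for $n\geq q$ this costs only $O(\log\log q)$ bits more than naming one of $n$ positions.

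Alternatively, we can keep the ternary cells and group them into bytes of length $b$. Let an error replace one byte by another one at distance at most $t$, where the distance on $\{-1,0,1\}^b$ is $d_1({\bf x},{\bf y})=\sum_i|x_i-y_i|$. It is shown in \cite{Tol} that the number $m(b,r)$ of ordered pairs of bytes at distance $r$ is the coefficient of $z^r$ in $(3+4z+2z^2)^b$. Theorem~\ref{th:main} with $q=3^b$ yields the following.
\begin{cor}\label{cor:byte}
There is a constant $c>0$ with the following property. Let $1\leq t\leq2b$, let $n$ be sufficiently large in terms of $b$, and put $\bar V=1+3^{-b}n\sum_{r=1}^tm(b,r)$. The largest ternary code with $n$ bytes that corrects one byte error of $d_1$-distance at most $t$ has between $c\,b^{-3}\,3^{bn}/\bar V$ and $2\cdot3^{bn}/\bar V$ words.
\end{cor}

\section{Comparison with earlier lower bounds}
For a fixed channel, the generalized Gilbert-Varshamov bound \cite{GV} gives codes of size of order $q^n/n^2$. Checksums give the right power of $n$, as follows. Let $\Delta$ be the maximum degree of $G$, and color $Q$ with $r=\min\{q,\Delta^2+1\}$ consecutive integers so that symbols at distance one or two in $G$ get different colors. Prescribe the sum of the colors modulo $2r-1$, and their position-weighted sum modulo a prime between $n$ and $2n$. For $n\geq r$, this yields
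\begin{equation}\label{eq:old}
M_E(n)\geq\frac{q^n}{4n\min\{q,\Delta^2+1\}}.
\end{equation}
Theorem~\ref{th:main} replaces the minimum in (\ref{eq:old}) by $O((m/q)\log^3q)$, where $m/q$ is the {\em average} number of errors that a symbol can suffer.

Discarding the words that are not good is essential. If $\Delta'$ symbols can be received as $v$, then the constant word $(v,\ldots,v)$ lies in $1+n\Delta'$ balls. Any partition of the whole of $Q^n$ into single-error-correcting codes, such as the cosets of a linear code, thus has at least $1+n\Delta'$ classes. For large $n$, this exceeds $\bar V$ by a factor of about $q/2$ in Corollary~\ref{cor:star}. In Corollary~\ref{cor:byte}, the factor is exponential in $b$ if $t/b$ is a constant in $(0,8/9)$.

For constant-composition codes with distance three, the constructions in \cite{Luo,Ding}, which follow Graham and Sloane \cite{GS}, guarantee a fraction of order $1/n$ of $S({\bf w})$. For equal parts and $n\geq q^3\log q$, Theorem~\ref{th:ccc} improves this by a factor of order $q/\log^3q$, while no more than a factor $q$ is possible.

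We do not know whether the factor $\log^3q$ in Theorems~\ref{th:main} and~\ref{th:ccc} can be replaced by a constant. Nor do we know whether a length polynomial in $q$ suffices in Theorem~\ref{th:main} when $D$ is unbounded.

\section*{Appendix A: Proof of Proposition~\ref{prop:long}}
We use a hierarchy of cells in which each level tolerates one exceptional cell of the level below, in the spirit of G\'acs \cite{Gacs}. Locating a cell by an outer parity check is a standard device for single-error-correcting codes; see for example \cite{KP}.

\medskip\noindent
{\em Parameters.}
Put $\lambda=\lceil\log q\rceil$ and $s=660\lambda$. Let $N_0=2^L$ be the power of two with $s/12<pN_0\leq s/6$, and put $\Lambda=\lambda+L+3$. As $p\geq1/q$, we have $L\leq\lambda+\log(110\lambda)\leq2\lambda+6$, and so
\begin{equation}\label{eq:par}
\Lambda\leq12\lambda\quad\mbox{and}\quad s\geq55\Lambda.
\end{equation}
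Fix a proper coloring $\kappa$ of $G$ with $\chi$ colors. In each field $F$ used below, we identify the colors with distinct field elements, and we define $\pi_v:F^2\rightarrow F$ by $\pi_v(a,b)=a+\kappa(v)b$. If $uv$ is an edge of $G$, then $\pi_u(\gamma)$ and $\pi_v(\gamma)$ together determine $\gamma$.

For $\ell\geq1$, let $F_\ell$ be the field with $2^{\Lambda+\ell-1}$ elements. We regard $W={\mathbb F}_2\times{\mathbb F}_2^L$ as an additive subgroup of $F_\ell$, and put
\[ \Gamma_\ell=\{\gamma\in F_\ell^2\mid\pi_v(\gamma)\notin W\mbox{ for all }v\in Q\}. \]
As $q|W|/|F_\ell|\leq2^{-\ell-1}$, we have $|\Gamma_\ell|\geq(1-2^{-\ell-1})|F_\ell|^2$.

\medskip\noindent
{\em Cells.}
A {\em block}, or $0$-cell, consists of $N_0$ consecutive positions. An $\ell$-cell consists of $|\Gamma_\ell|$ consecutive $(\ell-1)$-cells, its {\em children}, which are indexed by $\Gamma_\ell$. It has $N_\ell=|\Gamma_\ell|N_{\ell-1}$ positions. Cells of the same level are identified by translation. From $\prod_{r\geq1}(1-2^{-r-1})\geq\frac12$ and $\log|F_r|\leq r\Lambda$, we obtain
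\begin{equation}\label{eq:size}
\prod_{r=1}^\ell|F_r|^2\leq\frac{2N_\ell}{N_0}\quad\mbox{and}\quad\log(qN_\ell)\leq\Lambda(\ell+1)^2 .
\end{equation}
A position $i$ in an $\ell$-cell is specified by its offset $o(i)\in{\mathbb F}_2^L$ within its block, and by the indices $\gamma_r(i)\in\Gamma_r$ of the $(r-1)$-cells that contain it, $1\leq r\leq\ell$. For a subset $X$ of a cell, $X_\gamma$ denotes its part in the child $\gamma$.

We call two positions {\em $v$-aligned} if they lie in different blocks and, in the smallest cell containing both, the children $\gamma$ and $\gamma'$ that contain them satisfy $\pi_v(\gamma)=\pi_v(\gamma')$. As $\gamma\neq\gamma'$, two positions cannot be both $u$-aligned and $v$-aligned if $uv$ is an edge of $G$.

\medskip\noindent
{\em The exceptional sets.}
Let ${\cal B}_0$ consist of the subsets of a block with more than $s$ elements. Given ${\cal B}_{\ell-1}$, let ${\cal B}^+_{\ell-1}$ consist of the sets $Y$ such that $Y\cup\{a,b\}\in{\cal B}_{\ell-1}$ for some positions $a,b$, not necessarily distinct. Let ${\cal B}_\ell$ consist of the subsets $X$ of an $\ell$-cell such that $X_\gamma\in{\cal B}^+_{\ell-1}$ for at least two children $\gamma$. All these families are increasing.

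Put $\eta_\ell=\mu_p({\cal B}_\ell)$. Then $\eta_0\leq{N_0\choose s}p^s\leq(e/6)^s\leq2^{-s}$. For fixed $a$ and $b$, the set $Y\cup\{a,b\}$ is distributed as $Y$ conditioned on $a,b\in Y$. It therefore lies in ${\cal B}_{\ell-1}$ with probability at most $q^2\eta_{\ell-1}$. Hence $\mu_p({\cal B}^+_{\ell-1})\leq(qN_{\ell-1})^2\eta_{\ell-1}$, and by independence of the children,
\[ \eta_\ell\leq|\Gamma_\ell|^2(qN_{\ell-1})^4\eta_{\ell-1}^2\leq(qN_\ell)^4\eta_{\ell-1}^2 . \]
Using (\ref{eq:par}), (\ref{eq:size}) and $\sum_{r\geq1}(r+1)^22^{-r}=11$, we find that
\begin{equation}\label{eq:eta}
2^{-\ell}\log\eta_\ell\leq-s+44\Lambda\leq-11\Lambda .
\end{equation}

\medskip\noindent
{\em The checksums on a cell.}
Fix $v\in Q$, and let $A_\ell={\mathbb Z}_{Ls}\times F_1\times\cdots\times F_\ell$. We construct mappings $H_\ell$ from the subsets of an $\ell$-cell to $A_\ell$ with the following property.
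\begin{itemize}
\item[$(*)$] If $X,X'\notin{\cal B}_\ell$ are $\{i,j\}$-neighbors and $H_\ell(X)=H_\ell(X')$, then either $i$ and $j$ are $v$-aligned, or they lie in one block and no element of $X$ lies strictly between them.
\end{itemize}
By Proposition~\ref{prop:gap}, we can take $H_0=\phi$. Let $\ell\geq1$. For a subset $Y$ of an $(\ell-1)$-cell, we define
\[ P(Y)=\sum_{i\in Y}\bigl(0,\pi_v(\gamma_1(i)),\ldots,\pi_v(\gamma_{\ell-1}(i))\bigr)\in A_{\ell-1} \]
and
\[ g(Y)=\Bigl(1,\sum_{i\in Y}o(i)\Bigr)\in W\setminus\{0\}. \]
We say that $Y$ is {\em flagged} if $Y\in{\cal B}_{\ell-1}$, or if $|Y|$ is odd and $Y\cup\{a\}\in{\cal B}_{\ell-1}$ for some $a$. For $\gamma\in\Gamma_\ell$, we put
\[ h_\gamma(Y)=\left\{\begin{array}{ll}
\bigl(H_{\ell-1}(Y),\;|Y|\,\pi_v(\gamma)\bigr)&\mbox{ if $Y$ is not flagged,}\\[1mm]
\bigl(P(Y),\;g(Y)\bigr)&\mbox{ if $Y$ is flagged.}
\end{array}\right. \]
This is an element of $A_{\ell-1}\times F_\ell=A_\ell$, and we define $H_\ell(X)=\sum_\gamma h_\gamma(X_\gamma)$.

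We first consider two sets $Y$ and $Y'$ that differ in exactly one element, say with $|Y|$ odd and $|Y'|$ even. If neither is flagged, then the second components of $h_\gamma(Y)$ and $h_\gamma(Y')$ differ by $\pi_v(\gamma)$, which is not in $W$. Now suppose that at least one is flagged. Then both sets belong to ${\cal B}^+_{\ell-1}$. Moreover $Y$ is flagged, since $Y'$ can only be flagged by lying in ${\cal B}_{\ell-1}$, and this flags $Y$ too. The second component of $h_\gamma(Y')$ is $g(Y')$ or $0$, as $F_\ell$ has characteristic two. So in this case the second components differ by an element of $W$.

We now verify $(*)$. Assume first that $i$ and $j$ lie in different children $\gamma$ and $\gamma'$. When $X$ is replaced by $X'$, the second components of $h_\gamma$ and $h_{\gamma'}$ must change by the same amount. If this amount is in $W$, then both $X_\gamma$ and $X_{\gamma'}$ belong to ${\cal B}^+_{\ell-1}$, contrary to $X\notin{\cal B}_\ell$. So it equals both $\pi_v(\gamma)$ and $\pi_v(\gamma')$, and $i$ and $j$ are $v$-aligned.

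Assume next that $i$ and $j$ lie in the same child $\gamma$. Then $Y=X_\gamma$ and $Y'=X'_\gamma$ are $\{i,j\}$-neighbors with $h_\gamma(Y)=h_\gamma(Y')$. A set is flagged if and only if the second component of $h_\gamma$ lies in $W\setminus\{0\}$. So either both sets are flagged, or neither is. If neither is, then both lie outside ${\cal B}_{\ell-1}$, and the induction hypothesis applies. If both are, then $g(Y)=g(Y')$ gives $o(i)=o(j)$, so that $i$ and $j$ lie in different blocks. The equality $P(Y)=P(Y')$ then shows that they are $v$-aligned. This proves $(*)$.

\medskip\noindent
{\em Arbitrary length.}
Let $\ell\geq0$ be the largest integer with $\chi^2N_\ell\leq n$, and take $\ell=0$ if there is none. Let $F$ be the smallest field of characteristic two with $|F|\geq\chi$ and $|F|^2N_\ell\geq n$. Then
\begin{equation}\label{eq:top}
n<q^2N_{\ell+1}\quad\mbox{and}\quad|F|^2N_\ell\leq4\max\{n,\chi^2N_0\}.
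\end{equation}
We regard $[n]$ as an initial part of one top cell, whose children are $\ell$-cells indexed by all of $F^2$. Let ${\cal B}$ consist of the sets $X\subseteq[n]$ with $X_\gamma\in{\cal B}_\ell$ for some $\gamma$. This family is increasing. With $A=A_\ell\times F$, and with $H_\ell$ the mapping constructed above for $v$, we define
\[ H^v(X)=\sum_{\gamma\in F^2}\bigl(H_\ell(X_\gamma),\;|X_\gamma|\,\pi_v(\gamma)\bigr)\in A . \]
Property $(*)$ holds for $H^v$ and ${\cal B}$: use the second component if $i$ and $j$ lie in different children, and the first component otherwise. In the situation of Proposition~\ref{prop:long}, we apply it to both $u$ and $v$. If $i$ and $j$ were in different blocks, they would be both $u$-aligned and $v$-aligned, which is impossible. So they lie in one block, and no element of $X\cup Y$ lies strictly between them.

It remains to check the two estimates. We have $|A|\geq|F|\geq\chi$, and by (\ref{eq:size}) and (\ref{eq:top}),
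\[ |A|^2\leq8(Ls)^2\max\{n/N_0,\chi^2\}\leq96L^2s\,pn+8(Ls)^2\chi^2 . \]
As $L$ and $s$ are $O(\log q)$, this is the required bound. Finally, ${\cal B}_\ell$ is increasing and $\eta_\ell<1$, so $\emptyset\notin{\cal B}_\ell$. At most $n$ children meet $[n]$, and hence $\mu_p({\cal B})\leq n\eta_\ell$. By (\ref{eq:size}) and (\ref{eq:top}),
\[ \log(4qn^2)\leq2+3\lambda+2\log(qN_{\ell+1})\leq\Lambda\left(3+2(\ell+2)^2\right)\leq11\Lambda\,2^\ell . \]
Together with (\ref{eq:eta}), this gives $n\eta_\ell\leq1/(4qn)$. $\;\;\;\Box$

\section*{Appendix B: Proof of Proposition~\ref{prop:label}}
Let $h$ be the smallest number of the form $(3^a-1)/2$ that is at least $m$. Then $h\leq3m-2<3q^2\leq q^3$. Let $\rho$ be the smallest power of $3^a$ with $\rho\geq4q^2h^{2D}$. As $3^a<6q^2$, we have $\rho\leq24q^{6D+4}\leq q^{13D}$. We take $R={\mathbb F}_\rho$. Since $2h$ divides $\rho-1$, the multiplicative group of $R$ has a subgroup $U$ of index $h$, and $-1\in U$.

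We claim that for distinct $a_1,\ldots,a_d\in R$ and any cosets $U_1,\ldots,U_d$ of $U$,
\begin{equation}\label{eq:weil}
|\{z\in R\mid z-a_i\in U_i\mbox{ for }1\leq i\leq d\}|\;\geq\;\frac{\rho}{h^d}-d\sqrt\rho .
\end{equation}
This is clear if $d=0$ or $h=1$. Otherwise, let $\psi$ be a multiplicative character of order $h$, and take $c_i\in U_i$. The left hand side of (\ref{eq:weil}) equals
\[ \frac{1}{h^d}\sum_{0\leq j_1,\ldots,j_d<h}\;\sum_{z\neq a_1,\ldots,a_d}\;\prod_{i=1}^d\psi\left(\frac{z-a_i}{c_i}\right)^{j_i}. \]
The inner sum is $\rho-d$ if all $j_i$ vanish. Weil's theorem \cite[Thm.\ 5.41]{LN} states that $|\sum_{z\in R}\psi(f(z))|\leq(d'-1)\sqrt\rho$ for every monic polynomial $f$ that has $d'$ distinct roots and is not an $h$-th power. So if $d'\geq1$ of the $j_i$ are non-zero, the inner sum has absolute value at most $(d'-1)\sqrt\rho+d-d'\leq d\sqrt\rho$. This proves (\ref{eq:weil}).

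The graph $G$ has at most $h$ edges, and we assign different cosets of $U$ to them. Order $Q$ so that each symbol has at most $D$ earlier neighbors. We successively choose distinct values $f(v)\in R$ such that, for each earlier neighbor $u$ of $v$, the difference $f(v)-f(u)$ lies in the coset assigned to $uv$. This is possible, because by (\ref{eq:weil}) at least $\sqrt\rho\,(2q-D)\geq q$ elements satisfy the coset conditions.

Put $k=(\rho-1)/(2h)$. Let $t_1,\ldots,t_k$ represent the cosets of $\{1,-1\}$ in $U$, and define $f_r=t_rf$. For each edge $uv$, the $2k$ elements $\pm(f_r(v)-f_r(u))$ run exactly once through the coset assigned to $uv$. So all differences in the proposition are distinct and non-zero. Finally, $k\leq\rho\leq q^{13D}$ and $|R|=2hk+1\leq6mk$. $\;\;\;\Box$

\end{document}
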